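# Berry–Esseen bounds of infinite order for the variance of Gaussian processes observed at high frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on the variance of a centered stationary Gaussian process with completely unknown covariance. The process is observed, possibly with an exponentially decaying transient, on a grid of mesh $\Delta_n\to0$ over a window $T_n\to\infty$. For $0<c\le 1/100$ we construct a randomized pivot whose total variation, Kolmogorov and Wasserstein distances to the normal law are at most $2\exp(-T_n^c)$ for large $n$, uniformly over all covariances. Suppose in addition that the covariance is continuous and $O(t^{-\gamma})$ with $\gamma>1/2$, and that $c$ is small enough in terms of $\gamma$. Then the pivot differs by $o_P(1)$ from the second moment estimator normalized by its true asymptotic variance. A second tuning gives this equivalence for all $\gamma>1/2$ at once, with a uniform error smaller than every power of $1/T_n$. We apply the results to fractional Ornstein–Uhlenbeck processes with unknown parameters.

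## 1. Introduction

Let $Z=\{Z_t,\,t\ge0\}$ be a centered stationary Gaussian process with covariance $\rho$, where $\rho(0)>0$. We observe
$$X_t=Z_t-e^{-\theta t}Z_0$$
at the times $t_i=i\Delta_n$, $0\le i<n$, and we put $T_n=n\Delta_n$. The rate $\theta>0$ is unknown, and $\theta=\infty$ stands for $X=Z$. The second moment estimator (SME) of $\rho(0)$ is $v_n(X)=n^{-1}\sum_{i<n}X_{t_i}^2$.

Suppose that $\rho$ and $\rho'$ are continuous and $O(t^{-\gamma})$ with $\gamma>1/2$, and let $\sigma^2=2\int_{\mathbb R}\rho^2$. Es-Sebaiy and Chen [9] bound the Kolmogorov and Wasserstein distances between $\sqrt{T_n}(v_n(X)-\rho(0))/\sigma$ and $\mathcal N(0,1)$ by
$$C\big(\Delta_n+T_n^{-1/2}+T_n^{1-2\gamma}\big).\tag{1.1}$$
Their total variation bound has a further term $T_n^{-1/4}$. (They define $\sigma^2$ as $4\int_{\mathbb R}\rho^2$, but their variance computation gives the value used here.)

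The statistical purpose of such a bound is to certify the level of a test or a confidence set. For this purpose (1.1) has three defects. The number $\sigma$ is unknown. The constant, and the validity of the bound itself, depend on the unknown $\rho$. Finally, the error is polynomial, and no other estimator repairs this if one normalizes by $\sigma$ (Remark 3.9).

We show that an unknown covariance does not force any polynomial error. From the data and one independent uniform variable we construct a statistic $R_n(v)$ for each candidate value $v>0$. The construction has one tuning parameter $L_n$, which may be $T_n^c$ with $0<c\le1/100$, or $\exp\sqrt{\log T_n}$. For any design with $\Delta_n\to0$ and $T_n\to\infty$, we prove the following (Theorem 3.7 and Corollary 3.8).

1. **Accuracy for every covariance.** For large $n$,
$$\sup_\rho\ d_{TV}\big(R_n(\rho(0)),\mathcal N(0,1)\big)\le 2e^{-L_n}.$$
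The supremum runs over all covariances with $\rho(0)>0$, including those of strongly dependent and non-ergodic processes. The threshold for $n$ depends on the design, the tuning and a lower bound for $\theta$.

2. **No first-order cost.** Let $\rho$ be continuous and $O(t^{-\gamma})$ with $1/2<\gamma<1$, and let $L_n\le T_n^{(2\gamma-1)/100}$ for large $n$. Then
$$R_n(\rho(0))=\sqrt{T_n}\,(v_n(X)-\rho(0))/\sigma+o_P(1).$$
The resulting confidence set is asymptotically the interval one would use if $\sigma$ were known.

3. **Beyond the central limit regime.** With the second tuning, and for every fixed $\rho$, the confidence set shrinks to $\rho(0)$ at the rate of the standard deviation of the SME, up to a factor $T_n^{o(1)}$. If $\Delta_n<1/T_n$, this refers to the SME of a thinned sample.

The proof has three steps. First, a filter bank turns the series into blocks that are independent under every spectral measure. Second, Gaussian integration by parts gives statistics of these blocks that have mean exactly zero and are close, for all values of the data, to prescribed functions of a studentized SME. Third, a sum over scales assembles these statistics into a Markov kernel with exactly normal output. The only error in the law comes from restricting the filters to the observation window.

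The related literature falls into three groups.

- *Berry–Esseen bounds for second moments.* See [10] for a fixed mesh, [8, 9] for high frequency, and [2, 7] for recent related models. These bounds require decay of the covariance and are at best polynomial. For the SME of $Z$, the third cumulant is an obstruction, by the optimal fourth moment theorem [14].
- *Inference with unknown dependence.* Self-normalization [16] gives first-order validity under weak dependence. The bootstrap gives refinements of finite order for linear processes [5] and for parametric long-memory models [1]. For the *mean* there are negative results. Standard autocorrelation robust tests can have size one [15], and no data-based denominator guarantees the rate $n^{-1/2}$ on certain classes of Gaussian linear processes [3, Proposition 2.4].
- *Similar tests.* Welch [19] removed nuisance variances order by order. Wijsman [20] and Linnik [13] built exactly similar randomized tests in finite-dimensional exponential families by adding a bounded unbiased estimator of zero to a constant. We borrow that idea. Here, however, there are $n-1$ nuisance parameters for $n$ observations, and the test must also be equivalent to a prescribed one.

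We also use the identity underlying Stein's method [18], and the device of putting adjacent frequency bands in quadrature, which comes from Wilson bases [6]. We know of no earlier pivot satisfying both 1 and 2.

The results have limits. The zero mean and Gaussianity are used throughout, and the pivot is randomized. The exponents are not optimized and the threshold for $n$ is very large, so we do not propose the construction as a practical algorithm. We do not know whether the error can be made exactly zero.

Section 2 collects Gaussian tools. Section 3 contains the construction and the main results, and Section 4 treats Ornstein–Uhlenbeck processes.

## 2. Elements of Gaussian analysis

We write $\Phi$ for the standard normal distribution function. The total variation, Kolmogorov and Wasserstein distances are denoted by $d_{TV}$, $d_{Kol}$ and $d_W$. We often drop the index $n$.

Put $\xi_k=Z_{t_{\lfloor n/2\rfloor+k}}$, and extend this to a stationary Gaussian sequence indexed by $\mathbb Z$. Its covariance is $\rho_k=\rho(k\Delta)=\int e^{ik\lambda}\mu(d\lambda)$, where $\mu$ is a symmetric measure on the circle.

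A *filter* is a function $a(\lambda)=\sum_k\hat a(k)e^{ik\lambda}$ with real summable coefficients. The variables $\xi(a)=\sum_k\hat a(k)\xi_k$ satisfy
$$\mathbb E[\xi(a)\xi(a')]=\int \operatorname{Re}(a\overline{a'})\,d\mu.\tag{2.1}$$

By Wick's formula,
$$D_n^2:=\operatorname{Var}v_n(Z)=\frac2n\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\rho_k^2=2\iint\Big|\frac1n\sum_{k=0}^{n-1}e^{ik(\lambda-\lambda')}\Big|^2\mu(d\lambda)\mu(d\lambda').$$
In particular $2\rho(0)^2/n\le D_n^2\le2\rho(0)^2$. The last integrand, a normalized Fejér kernel, is at least $4/\pi^2$ when $|\lambda-\lambda'|\le\pi/n$. Applying this to the kernels of orders $n$ and $B$ gives
$$\sum_I\mu(I)^2\le CD_n^2,\qquad \mu(I')\le\frac CB\sum_{|k|<B}|\rho_k|.\tag{2.2}$$
Here $I$ runs over a partition of the circle into arcs of length $\pi/n$, and $I'$ is any arc of length at most $2\pi/B$.

For a continuous function $e$, let $\mathcal Je(x)=x\int_0^xe(s)\,ds$. If $x$ is a centered Gaussian variable, possibly degenerate, and $e$ is bounded, integration by parts gives
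$$\mathbb E\,\mathcal Je(x)=\operatorname{Var}(x)\,\mathbb E\,e(x).\tag{2.3}$$

Throughout, $L=L_n$ is a sequence such that
$$\frac{\log L}{\log\log n}\to\infty,\qquad L\le n^{1/100},\tag{2.4}$$
and $\delta=1/\log n$. We write $a\lesssim b$ if $a\le C(\log n)^Cb$ for an absolute constant $C$. Thus a quantity that is $\lesssim L^{-c}$ is eventually smaller than $L^{-c'}$ for each $c'<c$. All statements are for large $n$. Except in limit statements about a fixed process, the threshold depends only on the sequence $L$.

## 3. Main results

The following assumption is used only when we compare the pivot with the SME.

**Assumption $(\mathcal A)$.** The function $\rho$ is continuous, and $|\rho(t)|\le C(1+|t|)^{-\gamma}$ for some $\gamma\in(\frac12,1)$.

The restriction $\gamma<1$ loses no generality, and no derivative of $\rho$ is required.

### 3.1. Reduction to independent blocks

Let $B$ be an odd integer with $B\sim nL^{-11}$, and set
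$$J=\lfloor(\tfrac12-3\delta)n/B\rfloor,\qquad m=2J+1,\qquad \omega=L^5/n,\qquad d=\lfloor L^2\rfloor.$$
Then $mB\le n$, $mB\sim n$ and $B\omega\sim L^{-6}$.

An *array* is a family $(Y_{bj})$ of real numbers, with $1\le b\le B$ and $|j|\le J$. Lipschitz constants of functions of an array refer to the maximum norm. A *Gaussian array of total variance $v$* is a centered Gaussian array whose rows $(Y_{bj})_j$ are independent, with $\mathbb EY_{bj}^2=\vartheta_b$ for all $j$ and $\sum_b\vartheta_b=v$. The dependence within a row is arbitrary.

Let $\beta$ be the distribution function of a sum of $d$ independent uniform variables on $[-\omega/d,\omega/d]$. It increases from $0$ to $1$ on $[-\omega,\omega]$, and $\|\beta^{(k)}\|_\infty\le(d/\omega)^k$ for $k\le d$.

Put $\lambda_b=\pi b/B$. On $[0,\pi]$, let $\beta_0=1$, $\beta_B=0$, and $\beta_b=\beta(\cdot-\lambda_b)$ for $0<b<B$. Define
$$s_b=\sin\big(\tfrac\pi2(\beta_{b-1}+\beta_b)\big),\qquad 1\le b\le B.$$
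Then $\sum_bs_b^2=1$. The function $s_b$ vanishes outside $[\lambda_{b-1}-\omega,\lambda_b+\omega]$ and equals $1$ on $[\lambda_{b-1}+\omega,\lambda_b-\omega]$.

Define a phase $\phi$ by $\phi(0)=0$ and
$$\phi'(\lambda)=B'\sum_{b=1}^B\big[\beta(\lambda-\lambda_{b-1}-2\omega)-\beta(\lambda-\lambda_b+2\omega)\big],\qquad B'=\frac{\pi}{\pi/B-4\omega}.$$
Thus $\phi=b\pi$ within distance $\omega$ of $\lambda_b$, and $\phi'=B'$ at distance at least $3\omega$ from all the $\lambda_b$. Finally, let
$$a_{bj}(\lambda)=i^{\,b-1}s_b(\lambda)e^{ij\phi(\lambda)}\quad(0\le\lambda\le\pi),\qquad a_{bj}(-\lambda)=\overline{a_{bj}(\lambda)}.$$
Since $B$ is odd, $a_{bj}$ is real and constant near $0$ and near $\pi$. So it is a filter. The *ideal* array and the *observed* array are
$$Y_{bj}=\xi(a_{bj}),\qquad \widetilde Y_{bj}=\sum_{|k|\le(1/2-\delta)n}\hat a_{bj}(k)\,X_{t_{\lfloor n/2\rfloor+k}}.$$

**Lemma 3.1.** *For every $Z$, the array $Y$ is a Gaussian array of total variance $\rho(0)$. Moreover,*
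$$\sum_{|k|>(1/2-\delta)n}|\hat a_{bj}(k)|\le e^{-3L},\tag{3.1}$$
$$\mathbb E\max_{b,j}|\widetilde Y_{bj}-Y_{bj}|\le n\sqrt{\rho(0)}\,\big(e^{-3L}+ne^{-\theta\delta T/2}\big).\tag{3.2}$$

*Proof.* The modulus $|a_{bj}|$ does not depend on $j$, and $\sum_b|a_{bj}|^2=1$. Filters of non-adjacent rows have disjoint supports. On the common support of two adjacent rows, $\phi$ is a multiple of $\pi$, so $a_{bj}\overline{a_{b+1,k}}$ is purely imaginary. The first claim follows from (2.1).

On $[0,\pi]$, the filter $a_{bj}$ is a combination, with coefficients of modulus $1/2$, of two functions $e^{i\psi}$, where $\psi=j\phi\pm\frac\pi2(\beta_{b-1}+\beta_b)$. Put $D=d/\omega$ and $N=JB'+\pi D$. Then $|\psi^{(k)}|\le ND^{k-1}$ for $1\le k\le d$.

Faà di Bruno's formula expresses $(e^{i\psi})^{(d)}$ as a sum over the partitions of $\{1,\dots,d\}$. Build a partition one element at a time. Each element either opens a block, at cost $N$, or joins one of at most $d$ blocks, at cost $D$. Hence
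$$\|a_{bj}^{(d)}\|_\infty\le(N+dD)^d\le\big((\tfrac12-2\delta)n\big)^d,$$
because $dD\le n/L$ and $B'=B(1+O(L^{-6}))$. Integrating by parts $d$ times, we bound the sum in (3.1) by $Cn(1-2\delta)^d\le e^{-3L}$.

For (3.2), note that $|\hat a_{bj}(k)|\le1$, that the array has at most $n$ entries, and that $\widetilde Y$ uses only times $t\ge\delta T/2$. ∎

For an array and a function $\Psi(x,y)$, write
$$\langle\Psi\rangle_b=\frac1{m^2}\sum_{j,k}\Psi\Big(\frac{Y_{bj}+Y_{bk}}2,\frac{Y_{bj}-Y_{bk}}2\Big).$$
In a Gaussian array the two arguments $x,y$ are independent. Their variances have sum $\vartheta_b$ and difference $\mathbb E[Y_{bj}Y_{bk}]$. Let
$$q=x^2+y^2,\qquad w=\tfrac23(x^4-6x^2y^2+y^4),$$
so that $|w|\le\frac23q^2$. Define
$$\hat v=\sum_b\langle q\rangle_b=\frac1m\sum_{b,j}Y_{bj}^2,\qquad \hat W=\sum_b\langle w\rangle_b,\qquad M=\sum_b\langle q^3\rangle_b.$$
Since $\mathbb Ew=2(\operatorname{Var}x-\operatorname{Var}y)^2$, the ideal array satisfies $\mathbb E\hat v=\rho(0)$ and $\mathbb E\hat W=\operatorname{Var}\hat v$.

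**Lemma 3.2.** *For the ideal array of any $Z$,*
$$\operatorname{Var}\hat v+\mathbb E|\hat W|\le CL^{11}D_n^2,\qquad \mathbb EM\le C(L^{11}D_n^2)^{3/2}.\tag{3.3}$$
*If $(\mathcal A)$ holds, $\Delta\to0$ and $L\le T^{(2\gamma-1)/100}$, then, in probability,*
$$\sqrt T\,(\hat v-v_n(X))\to0,\qquad T\hat W\to\sigma^2,\qquad L^6T^{3/2}M\to0.\tag{3.4}$$

*Proof.* The support of $a_{bj}$ meets $O(n/B)$ of the arcs $I$ in (2.2), and each arc meets the supports of boundedly many rows. By Cauchy–Schwarz, $\sum_b\vartheta_b^2\le CL^{11}D_n^2$. Since $\mathbb E\langle q^k\rangle_b\le C_k\vartheta_b^k$, this gives (3.3).

Now make the further assumptions. Write $\boldsymbol\rho=(\rho_k)_{k\in\mathbb Z}$, and let $\|\cdot\|$ be the $\ell^2$ norm. By dominated convergence, $2\Delta\|\boldsymbol\rho\|^2\to\sigma^2$ and $TD_n^2\to\sigma^2$. By (2.2), $\max_b\vartheta_b\le C(B\Delta)^{-\gamma}$, where $B\Delta\sim TL^{-11}$. Hence
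$$L^6T^{3/2}\sum_b\vartheta_b^3\le CL^{28}T^{1/2-\gamma}\to0.$$
This proves the last limit in (3.4). It also gives $\operatorname{Var}\hat W\le C\sum_b\vartheta_b^4=o(T^{-2})$.

We have $\mathbb E|v_n(X)-v_n(Z)|\le 3\rho(0)n^{-1}\sum_ie^{-\theta t_i}=O(1/T)$. It therefore remains to show that $T\operatorname{Var}(\hat v-v_n(Z))\to0$. This follows from the two estimates
$$\operatorname{Var}\hat v\le(1+o(1))\frac2n\|\boldsymbol\rho\|^2,\qquad \operatorname{Cov}(\hat v,v_n(Z))=(1+o(1))\frac2n\|\boldsymbol\rho\|^2.\tag{3.5}$$

Split $\boldsymbol\rho=\boldsymbol\rho^1+\boldsymbol\rho^2$, where $\boldsymbol\rho^1$ keeps the indices $|k|<B$. Then
$$\|\boldsymbol\rho^2\|^2/\|\boldsymbol\rho\|^2\le C(B\Delta)^{1-2\gamma}=o(L^{-5}).$$
Let $f=\sum_k\rho_ke^{ik\lambda}$, and let $E$ be the $3\omega$-neighborhood of $(\pi/B)\mathbb Z$. The Fourier coefficients of $\mathbf 1_E$ are supported on $2B\mathbb Z$. The square of the part of $f$ coming from $\boldsymbol\rho^1$ has degree less than $2B$. Consequently,
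$$\int_{E\cap[0,\pi]}f^2\le C\big(B\omega+o(L^{-5})\big)\|\boldsymbol\rho\|^2=o(L^{-5})\|\boldsymbol\rho\|^2.\tag{3.6}$$

Wick's formula gives
$$\operatorname{Var}\hat v=\frac2{m^2}\sum_{b,j,k}c_b(j-k)^2,\qquad c_b(k)=\frac1\pi\int_0^\pi s_b^2\cos(k\phi)f\,d\lambda.$$
Split each $c_b$ into the integral over $E$ and the rest.

- On $[\lambda_{b-1},\lambda_b]\setminus E$ we have $s_b=1$, and $\phi$ is affine with slope $B'$ and values in $[(b-1)\pi,b\pi]$. By Parseval's identity in the variable $\phi$, these parts contribute at most $2\|\boldsymbol\rho\|^2/(mB')$, and $mB'\sim n$.
- By Cauchy–Schwarz and (3.6), the integrals over $E$ contribute at most $C\omega\int_{E\cap[0,\pi]}f^2=o(\|\boldsymbol\rho\|^2/n)$.

Minkowski's inequality gives the first half of (3.5).

Next,
$$\operatorname{Cov}(\hat v,v_n(Z))=\frac2{nm}\sum_j\sum_b\sum_k(\hat a_{bj}*\boldsymbol\rho)(k)^2,$$
where $k$ runs over the indices of the sample. For each $j$ and each $u\in\ell^2$, we have $\sum_b\|\hat a_{bj}*u\|^2=\|u\|^2$. So the inner double sum would equal $\|\boldsymbol\rho\|^2$ if $k$ ran over $\mathbb Z$.

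The missing indices satisfy $|k|\ge n/2>(\frac12-\delta)n+B$. By (3.1), they contribute at most $2Be^{-6L}\|\boldsymbol\rho^1\|^2+2\|\boldsymbol\rho^2\|^2=o(\|\boldsymbol\rho\|^2)$. This proves the second half of (3.5). ∎

### 3.2. Statistics with mean exactly zero

For $\epsilon>0$, let $\kappa_\epsilon(x)=(1-x^6/\epsilon^6)_+$ and $\kappa=\kappa_\epsilon(x)\kappa_\epsilon(y)$. Put $u_b=1-\langle\kappa\rangle_b\in[0,1]$ and
$$u^\epsilon=\sum_bu_b,\qquad \Xi^\epsilon=\prod_b(1-u_b),\qquad \hat v^\epsilon=\sum_b\langle\kappa q\rangle_b,\qquad \hat W^\epsilon=\sum_b\langle\kappa w\rangle_b.$$
The weight $\Xi^\epsilon$ is nondecreasing in $\epsilon$, and $\Xi^\epsilon\le e^{-u^\epsilon}$. Since $q\le2\epsilon^2$ wherever $\kappa>0$, we have for $\epsilon\le\epsilon'$
$$|\hat v^{\epsilon'}-\hat v^\epsilon|\le2\epsilon'^2u^\epsilon,\qquad|\hat W^{\epsilon'}-\hat W^\epsilon|\le3\epsilon'^4u^\epsilon.\tag{3.7}$$
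Since $1-\kappa\le\min(1,q^3/\epsilon^6)$,
$$1-\Xi^\epsilon\le M\epsilon^{-6},\qquad|\hat v-\hat v^\epsilon|\le M\epsilon^{-4},\qquad|\hat W-\hat W^\epsilon|\le M\epsilon^{-2}.\tag{3.8}$$
We also use the inequality
$$\kappa q^3\le8\epsilon^6(1-\kappa).\tag{3.9}$$

In the rest of this subsection, $v>0$, $\epsilon\in[1/(2L),1/L]$ and $\Omega=L^{1/4}$.

The next lemma is the central step. For a pair $(S,W)$ with $S\sim\mathcal N(0,W)$ given $W$, the characteristic function solves $(i\partial_t+t\partial_r)F=0$. We obtain this equation with an error that is the mean of a uniformly small statistic.

**Lemma 3.3.** *There are functions $\Pi(t,r)$ and $\mathcal E(t,r)$ of the array, smooth in $(t,r)$, with the following properties for $|t|,|r|\le\Omega$.*

*(a) For every array, $|\Pi|\le1$ and*
$$\big|\Pi-\Xi^\epsilon e^{it(\hat v^\epsilon-v)+ir\hat W^\epsilon}\big|+|\mathcal E|\le C/L.$$
*Both functions have Lipschitz constant at most $CB^2L$.*

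*(b) For every Gaussian array of total variance $v$,*
$$(i\partial_t+t\partial_r)\,\mathbb E\,\Pi=\mathbb E\,\mathcal E.$$

*Proof. Step 1: a polynomial identity.* On functions of $(x,y)$, let $\mathcal J=\mathcal J_x+\mathcal J_y$ and $\mathcal D=\mathcal J+i\partial_t+t\partial_r$. Define
$$P=1+itq-\tfrac{t^2}2(x^2-y^2)^2+irw.$$
We have $\mathcal J1=q$ and $\mathcal Jq=\frac13(x^4+y^4)+2x^2y^2=(x^2-y^2)^2-w$. The terms of degrees two and four in $\mathcal DP$ therefore cancel, and
$$\mathcal DP=\mathcal J\big(irw-\tfrac{t^2}2(x^2-y^2)^2\big),\qquad|\mathcal DP|\le C\Omega^2q^3.\tag{3.10}$$

*Step 2: truncation.* Let $\Lambda$ be the even function whose graph on $[0,\infty)$ is the symmetric tent of area one over $[\epsilon,1]$. For $k=0,2,4$, put
$$e_k(x)=x^k\kappa_\epsilon(x)-\Lambda(x)\int_0^\epsilon s^k\kappa_\epsilon(s)\,ds.$$
Then $\int_0^\infty e_k=0$, so $\mathcal Je_k$ vanishes for $|x|\ge1$. We claim that
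$$|e_k-x^k\kappa_\epsilon|+|\mathcal Je_k-\kappa_\epsilon\mathcal J(x^k)|\le C\epsilon^{k+1}(1-\kappa_\epsilon).\tag{3.11}$$
For $|x|\ge\epsilon$, this holds because $\kappa_\epsilon=0$ and $|e_k|+|\mathcal Je_k|\le C\epsilon^{k+1}$. For $|x|<\epsilon$, the first term is zero and the second is $x^{k+2}(1-\kappa_\epsilon)\big(\frac1{k+1}-\frac1{k+7}\big)$.

Let $P^\sharp$ be obtained from $P$ by replacing each monomial $x^ky^l$ by $e_k(x)e_l(y)$. The monomials of degree $2k$ in $P$ have coefficients $O(\Omega^k)$, and $\Omega\epsilon\le1$. So (3.9)–(3.11) give
$$|P^\sharp-\kappa P|+|\mathcal DP^\sharp|\le C\epsilon(1-\kappa).\tag{3.12}$$
Set $h_b=\langle P^\sharp\rangle_b$ and $k_b=\langle\mathcal DP^\sharp\rangle_b$. Then $|k_b|\le C\epsilon u_b$.

*Step 3: one row.* Write $Q_b=\langle\kappa q\rangle_b$ and $W_b=\langle\kappa w\rangle_b$. We show that
$$\big|h_b-(1-u_b)e^{itQ_b+irW_b}\big|\le C\epsilon u_b.\tag{3.13}$$

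For the pair $(j,k)$, we have $q=\frac12(Y_{bj}^2+Y_{bk}^2)$ and $(x^2-y^2)^2=Y_{bj}^2Y_{bk}^2$. Where $\kappa>0$, both squares are at most $4\epsilon^2$. With $\bar Q=m^{-1}\sum_j\min(Y_{bj}^2,4\epsilon^2)$, it follows that
$$|Q_b-\bar Q|\le4\epsilon^2u_b,\qquad|\langle\kappa(x^2-y^2)^2\rangle_b-\bar Q^2|\le16\epsilon^4u_b.$$
Together with (3.12), this yields
$$h_b=1-u_b+itQ_b+irW_b-\tfrac{t^2}2Q_b^2+O(\epsilon u_b).$$

Let $z=\langle\kappa q^3\rangle_b^{1/3}$. Hölder's inequality gives $Q_b\le z$ and $|W_b|\le z^2$, while (3.9) gives $z^3\le8\epsilon^6u_b$. By Taylor's formula,
$$e^{itQ_b+irW_b}=1+itQ_b+irW_b-\tfrac{t^2}2Q_b^2+O(\Omega^3\epsilon^6u_b).$$
Also $u_b|e^{itQ_b+irW_b}-1|\le C\Omega\epsilon^2u_b$. This proves (3.13).

*Step 4: the product.* Define
$$\Pi=e^{-itv}\prod_bh_b,\qquad\mathcal E=e^{-itv}\sum_bk_b\prod_{c\ne b}h_c.$$
By (3.13), $|h_b|\le1-u_b/2$. Moreover,
$$\sum_b\frac{u_b}2\prod_{c\ne b}\Big(1-\frac{u_c}2\Big)\le1,$$
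since the left side is the probability of exactly one success in independent trials. Telescoping the product gives the bounds in (a). The Lipschitz bound holds because $h_b$ and $k_b$ are bounded by $1$ and have Lipschitz constant $O(L)$.

In a Gaussian array, $x$ and $y$ are independent and their variances sum to $\vartheta_b$. So (2.3) gives
$$\mathbb Ek_b=(\vartheta_b+i\partial_t+t\partial_r)\,\mathbb Eh_b.$$
By independence of the rows,
$$\mathbb E\mathcal E=\Big(\sum_b\vartheta_b-v+i\partial_t+t\partial_r\Big)\mathbb E\Pi.$$
This proves (b). ∎

For an interval $A$ and a function $\zeta$ supported in $[-1+\delta,1-\delta]$, put
$$\Psi_{A,\zeta}(S,W)=\zeta(W)\big[\mathcal N(S,1-W)(A)-\mathcal N(0,1)(A)\big],$$
with the value $0$ where $\zeta(W)=0$. If $\|\zeta\|_{C^2}\lesssim1$, this function has Lipschitz constant $\lesssim1$, because the variance is at least $\delta$ on its support.

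**Lemma 3.4.** *Let $A\subset[-n^2,n^2]$ be an interval. Let $\zeta$ be real, supported in $[-1+\delta,1-\delta]$, with $\|\zeta\|_{C^2}\lesssim1$. There is a bounded real function $g$ of the array, with Lipschitz constant at most $n^2$, such that:*

*(a) $\mathbb Eg=0$ for every Gaussian array of total variance $v$;*

*(b) $\big|g-\Xi^\epsilon\,\Psi_{A,\zeta}(\hat v^\epsilon-v,\hat W^\epsilon)\big|\lesssim L^{-1/4}$ for every array.*

*Proof.* Let $\hat\zeta_t(r)=\frac1{2\pi}\int\zeta(z)e^{t^2z/2-irz}\,dz$. Then $\partial_t\hat\zeta_t=it\,\partial_r\hat\zeta_t$. Two integrations by parts give
$$|\hat\zeta_t(r)|\lesssim(1+t^4)\,e^{(1-\delta)t^2/2}\,(1+r^2)^{-1}.\tag{3.14}$$

For $|t|\le\Omega$, define
$$g_t=\int_{-\Omega}^\Omega\big[\hat\zeta_t(r)\Pi(t,r)-\hat\zeta_0(r)\Pi(0,r)\big]dr+i\int_0^t\Big\{\int_{-\Omega}^\Omega\hat\zeta_s(r)\mathcal E(s,r)\,dr-s\big[\hat\zeta_s(r)\Pi(s,r)\big]_{r=-\Omega}^{r=\Omega}\Big\}ds.$$
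For a Gaussian array of total variance $v$, Lemma 3.3(b) and an integration by parts in $r$ give
$$\frac d{ds}\int_{-\Omega}^\Omega\hat\zeta_s\,\mathbb E\Pi\,dr=is\big[\hat\zeta_s\,\mathbb E\Pi\big]_{-\Omega}^\Omega-i\int_{-\Omega}^\Omega\hat\zeta_s\,\mathbb E\mathcal E\,dr.$$
Hence $\mathbb Eg_t=0$.

Write $S=\hat v^\epsilon-v$ and $W=\hat W^\epsilon$. By Lemma 3.3(a), (3.14) and Fourier inversion, every array satisfies
$$\big|g_t-\Xi^\epsilon\zeta(W)\big(e^{itS+t^2W/2}-1\big)\big|\lesssim\Omega^{-1}(1+|t|)^6e^{(1-\delta)t^2/2}.\tag{3.15}$$

Let $\alpha(t)=\frac1{2\pi}\int_Ae^{-itz}dz$, and set
$$g=\operatorname{Re}\int_{-\Omega}^\Omega\alpha(t)e^{-t^2/2}g_t\,dt.$$
Then (a) holds. By Parseval's identity,
$$\Psi_{A,\zeta}(S,W)=\zeta(W)\int_{\mathbb R}\alpha(t)e^{-t^2/2}\big(e^{itS+t^2W/2}-1\big)dt.$$
Since $|\alpha(t)|\le\min(n^2,1/|t|)$,
$$\int_{\mathbb R}|\alpha(t)|(1+|t|)^6e^{-\delta t^2/2}\,dt\lesssim1.$$
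This bound and (3.15) control the range $|t|\le\Omega$. The same bound shows that the range $|t|>\Omega$ contributes $\lesssim\Omega^{-1}$. So (b) holds. Finally, the Lipschitz constant of $g$ is $\lesssim B^2L$, hence at most $n^2$. ∎

### 3.3. Construction of the pivot

Lemma 3.4 is informative only when the fluctuations of $\hat v$ are of order at most one. Their true order is unknown, so we sum over scales.

Fix $v>0$ and let $\tau_l=(1+\delta)^l$. The *levels* are the integers $l$ with
$$(1\vee v)/n\le\tau_l\le(1\vee v)n.$$
There are $O(\log^2n)$ of them, and $l_0$ denotes the smallest. Write $u_l,\Xi_l,\hat v_l,W_l$ for $u^\epsilon,\Xi^\epsilon,\hat v^\epsilon,\hat W^\epsilon$ at $\epsilon=\sqrt{\tau_l}/L$.

Let $\chi$ be even, smooth and nonincreasing on $[0,\infty)$, equal to $1$ on $[0,1-2\delta]$ and to $0$ on $[1-\delta,\infty)$, with $\|\chi\|_{C^2}\le C\delta^{-2}$. Put
$$G_l=\Xi_l\,\chi(W_l/\tau_l^2),\qquad\pi_{l_0}=G_{l_0},\qquad\pi_l=G_l-\Xi_{l-1}\,\chi(W_l/\tau_{l-1}^2)\quad(l>l_0).$$
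By monotonicity of $\Xi_l$ and $\chi$, we have $0\le\pi_l\le G_l$. Whenever $\pi_l>0$, the law
$$\nu_l=\mathcal N\big((\hat v_l-v)/\tau_l,\ 1-W_l/\tau_l^2\big)$$
is defined, and its variance lies in $[\delta,2]$.

By (3.7) and $\Xi_{l-1}\le e^{-u_{l-1}}$,
$$\Xi_{l-1}\Big(\frac{|\hat v_l-\hat v_{l-1}|}{\tau_l}+\frac{|W_l-W_{l-1}|}{\tau_l^2}\Big)\le\frac C{L^2}.\tag{3.16}$$
So the weights almost telescope. For every level $l'$,
$$\Big|\sum_{l\le l'}\pi_l-G_{l'}\Big|\lesssim L^{-2}.\tag{3.17}$$

Divide $\mathbb R$ into $K=\lceil\log n\rceil$ consecutive intervals $A_1,\dots,A_K$, each of standard normal measure $1/K$.

**Lemma 3.5.** *There are positive functions $p_1,\dots,p_K$ of the array, with sum one and Lipschitz constants at most $n^3/\sqrt{1\vee v}$, such that $\mathbb Ep_i=1/K$ for every Gaussian array of total variance $v$. For every array they satisfy*
$$\Big|p_i-\frac1K-(1-\delta)\sum_l\pi_l\Big(\nu_l(A_i)-\frac1K\Big)\Big|\le L^{-1/5}.\tag{3.18}$$

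*Proof.* Let $i\ge2$ and $A=A_i\cap(-\infty,n^2]$. At level $l$, apply Lemma 3.4 to the array $Y/\sqrt{\tau_l}$ and the value $v/\tau_l$, in two ways:

- with $\epsilon=1/L$ and $\zeta=\chi$, which gives a function $g_l^+$;
- for $l>l_0$, with $\epsilon=(1+\delta)^{-1/2}/L$ and $\zeta(z)=\chi((1+\delta)^2z)$, which gives $g_l^-$.

Set $g_{l_0}^-=0$. Up to errors $\lesssim L^{-1/4}$, the function $g_l^+$ equals $G_l[\nu_l(A)-\mathcal N(0,1)(A)]$, and $g_l^-$ equals
$$\Xi_{l-1}\,\Psi_{A,\zeta}\big((\hat v_{l-1}-v)/\tau_l,\ W_{l-1}/\tau_l^2\big).$$
By (3.16), we may replace $(\hat v_{l-1},W_{l-1})$ by $(\hat v_l,W_l)$ in the last expression. The mean of $\nu_l$ is at most $2B/L^2\le n$, so we may also replace $A$ by $A_i$. Hence $g^{(i)}=\sum_l(g_l^+-g_l^-)$ satisfies
$$\Big|g^{(i)}-\sum_l\pi_l\big(\nu_l(A_i)-1/K\big)\Big|\lesssim L^{-1/4}.$$
The same estimate then holds for $g^{(1)}=-\sum_{i\ge2}g^{(i)}$.

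Put $p_i=1/K+(1-\delta)g^{(i)}$. The sum, the means and (3.18) are as stated. The Lipschitz bound follows from $\tau_l\ge(1\vee v)/n$. By (3.17), $\sum_l\pi_l\le1+1/L$. Therefore $p_i\ge\delta/K-2L^{-1/5}>0$. ∎

**Definition.** Evaluate the $p_i$ at the observed array $\widetilde Y$. Let $F_v$ be the distribution function with density $Kp_i\Phi'$ on $A_i$. With one uniform variable $U$ on $(0,1)$, independent of the data, set
$$R_n(v)=F_v^{-1}(U),\qquad v>0.$$
This statistic involves neither $\rho$ nor $\theta$.

**Lemma 3.6.** *Fix $Z$, and suppose that $\theta=\infty$ or $T\ge L$. Let $n^{-3/4}\le s_n\le n^{1/2}$ be numbers such that the ideal array satisfies $L^6M=o_P(s_n^3)$ and $\hat W=O_P(s_n^2)$. Put $S(v)=(\hat v-v)/s_n$. Then*
$$\sup_{v>0:\ |S(v)|\ge L}\big|\Phi(R_n(v))-\Phi(S(v))\big|\to0\quad\text{in probability}.$$
*If also $\hat W/s_n^2\to1$ in probability, the same holds with the supremum over all $v>0$.*

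*Proof.* All limits below are in probability, and uniform over the values of $v$ under consideration. We have $R_n(v)\le z$ exactly when $U\le F_v(z)$. So it suffices to prove, for fixed $z\in\mathbb R$ and $\eta>0$, that
$$F_v(z)\to0\ \text{ where }S(v)\ge z+\eta,\qquad F_v(z)\to1\ \text{ where }S(v)\le z-\eta.\tag{3.19}$$

By (3.2) and the Lipschitz bound of Lemma 3.5, we may compute $F_v$ from the ideal array. By monotonicity, we may replace $z$ by neighboring endpoints of the intervals $A_i$, which converge to $z$. At such points, (3.18) gives
$$F_v(z)=\Phi(z)+\sum_l\pi_l\big[\nu_l((-\infty,z])-\Phi(z)\big]+O(\delta).\tag{3.20}$$
Moreover, by (3.8),
$$1-\Xi_l+\frac{|\hat v_l-\hat v|}{\tau_l}+\frac{|W_l-\hat W|}{\tau_l^2}\le\frac{3L^6M}{\tau_l^3},\tag{3.21}$$
and this tends to zero uniformly over the levels with $\tau_l\ge s_n/2$.

*The case $|S(v)|\ge L$.* Let $l^*$ be the smallest level with $\tau_{l^*}\ge\sqrt L\,s_n$. Then
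$$\tau_{l^*}\le2\sqrt L\,s_n+2(1+\hat v+|\hat v-v|)/n.$$
Since $\hat v=O_P(1)$, it follows that $|\hat v-v|/\tau_{l^*}\to\infty$.

By (3.21), $G_{l^*}\to1$. By (3.17), the levels $l\le l^*$ carry total weight tending to one, and the others carry weight tending to zero. The levels with $u_l>L$ carry weight $\lesssim e^{-L}$. For the remaining levels $l\le l^*$, (3.7) and (3.21) give
$$|\hat v_l-\hat v|\le2\tau_{l^*}/L+o_P(\tau_{l^*}).$$
Thus the mean of $\nu_l$ tends to infinity with the sign of $S(v)$, while its variance is at most $2$. Now (3.20) gives (3.19).

*The case $|S(v)|<L$, when $\hat W/s_n^2\to1$.* With probability tending to one, every $l$ with $\tau_l\in[s_n/2,2s_n]$ is a level. Fix $\eta'\in(0,1/4)$. By (3.21), $G_l\to0$ at the last level with $\tau_l\le(1-\eta')s_n$, and $G_l\to1$ at the first level with $\tau_l\ge(1+\eta')s_n$.

By (3.17), the weights therefore concentrate on levels with $\tau_l/s_n\to1$. On these levels, $\nu_l$ has mean $(1+o_P(1))S(v)+o_P(1)$ and variance $o_P(1)$. Again (3.20) gives (3.19). ∎

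### 3.4. Berry–Esseen bounds for the pivot

**Theorem 3.7.** *Let $(L_n)$ satisfy (2.4).*

*(i) There is $n_0$, depending only on $(L_n)$, with the following property. For $n\ge n_0$, every mesh $\Delta_n>0$, every $\theta\in(0,\infty]$ and every centered stationary Gaussian process with $\rho(0)>0$, the density of $R_n(\rho(0))$ lies between $(1-\varepsilon_n)\Phi'$ and $(1+\varepsilon_n)\Phi'$, where*
$$\varepsilon_n=e^{-L_n}+n^6e^{-\theta T_n/(2\log n)}.$$
*In particular, the distances $d_{TV}$, $d_{Kol}$ and $d_W$ between $R_n(\rho(0))$ and $\mathcal N(0,1)$ are at most $\varepsilon_n$.*

*(ii) If $(\mathcal A)$ holds, $\Delta_n\to0$ and $L_n\le T_n^{(2\gamma-1)/100}$, then*
$$\sup_{v>0}\Big|\Phi(R_n(v))-\Phi\Big(\frac{\sqrt{T_n}\,(v_n(X)-v)}\sigma\Big)\Big|\to0\quad\text{in probability}.\tag{3.22}$$
*In particular, $R_n(\rho(0))=\sqrt{T_n}\,(v_n(X)-\rho(0))/\sigma+o_P(1)$.*

*(iii) Fix any centered stationary Gaussian process with $\rho(0)>0$, and suppose that $\theta=\infty$ or $T_n\ge L_n$. For each $z>0$, with probability tending to one,*
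$$\{v>0:|R_n(v)|\le z\}\subset\big[\rho(0)-L_n^{10}D_n,\ \rho(0)+L_n^{10}D_n\big].$$

*Proof.* (i) Take $v=\rho(0)$. On $A_i$, the density of $R_n(v)$ is $K\,\mathbb E[p_i(\widetilde Y)]\,\Phi'$. By Lemmas 3.1 and 3.5, $\mathbb Ep_i(Y)=1/K$, and
$$K\,\big|\mathbb Ep_i(\widetilde Y)-\mathbb Ep_i(Y)\big|\le Kn^4\big(e^{-3L}+ne^{-\theta\delta T/2}\big)\le\varepsilon_n.$$
The bounds on the distances follow. For $d_W$, use $\int|z|\,d\Phi(z)\le1$.

(ii) By (3.4), Lemma 3.6 applies with $s_n=\sigma/\sqrt T$, and $\hat v$ may be replaced by $v_n(X)$. This gives (3.22). The last assertion follows because $R_n(\rho(0))$ is tight, by (i).

(iii) By (3.3), the first part of Lemma 3.6 applies with $s_n=L^8D_n$. So, with probability tending to one, the set lies within distance $L^9D_n$ of $\hat v$. Also $|\hat v-\rho(0)|=O_P(L^{11/2}D_n)$, by (3.3). ∎

Condition (2.4), combined with the bound on $L_n$ in (ii), excludes extremely fine meshes. Discarding observations removes this restriction.

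**Corollary 3.8.** *Let $\Delta_n\to0$ and $T_n\to\infty$, with no relation between them. Keep every $\lceil1/(T_n\Delta_n)\rceil$-th observation. Construct $R_n$ from the retained sample, with either*
$$L_n=T_n^c\quad(0<c\le1/100)\qquad\text{or}\qquad L_n=\exp\sqrt{\log T_n}.$$
*For $\alpha\in(0,1)$, let $z_\alpha=\Phi^{-1}(1-\alpha/2)$ and $\mathcal C_n=\{v>0:|R_n(v)|\le z_\alpha\}$.*

*(i) For large $n$, the three distances between $R_n(\rho(0))$ and $\mathcal N(0,1)$ are at most $2e^{-L_n}$, and*
$$\big|\mathbb P(\rho(0)\in\mathcal C_n)-(1-\alpha)\big|\le2e^{-L_n}.$$
*The threshold for $n$ depends on the design, the tuning and a lower bound for $\theta$, but not on $Z$.*

*(ii) Assume $(\mathcal A)$, and for the first tuning assume $c\le(2\gamma-1)/100$. Then (3.22) holds, with $v_n(X)$ the SME of the full sample. For each small $\eta>0$, with probability tending to one, $\mathcal C_n$ contains the interval $v_n(X)\pm(z_\alpha-\eta)\sigma/\sqrt{T_n}$ and is contained in the interval $v_n(X)\pm(z_\alpha+\eta)\sigma/\sqrt{T_n}$.*

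*(iii) For the second tuning and any fixed $Z$, with probability tending to one, $\mathcal C_n$ lies within distance $T_n^{o(1)}D$ of $\rho(0)$. Here $D$ is the standard deviation of the SME of $Z$ at the retained times.*

*Proof.* The retained sample has mesh $\Delta'\in[1/T,\Delta+1/T]$, size $n'\in[T,T^2+1]$, and window $T'\in[T,T+\Delta']$. So (2.4) holds with $n'$ in place of $n$, and the second term of $\varepsilon_{n'}$ is eventually smaller than the first. Parts (i) and (iii) follow from Theorem 3.7.

For (ii), we must compare the two SMEs. Let $t_j'$ denote the retained times. Under $(\mathcal A)$, the sum $\Delta\sum_{i<n}\rho^2(t_i-t)$ is bounded uniformly in $t$. For each $\eta\in(0,1/2)$, it tends to $\sigma^2/2$ uniformly over $t\in[\eta T,(1-\eta)T]$. Hence $T$ times the covariance of the two SMEs of $Z$, which is
$$\frac{2T}{nn'}\sum_{i,j}\rho^2(t_i-t_j'),$$
tends to $\sigma^2$. So does $T$ times each variance. The two SMEs of $Z$ therefore differ by $o_P(T^{-1/2})$, and the transient changes each by $O_P(1/T)$. This gives (3.22), and the two inclusions follow from it. ∎

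The set $\mathcal C_n$ need not be an interval. Its convex hull has coverage at least $1-\alpha-2e^{-L_n}$ for every covariance, and it satisfies (ii) and (iii) as well.

**Remark 3.9.** No estimator normalized by $\sigma$ can achieve such bounds. Let $\gamma\in(\frac12,1)$ and $\rho_0(t)=(1+t)^{-\gamma}$. Let $\rho_1=\rho_0$ on $[0,T]$, and
$$\rho_1(t)=\rho_0(T)\,e^{-\gamma(t-T)/(1+T)}\qquad(t>T).$$
Both functions are convex and decrease to zero, so they are covariances by Pólya's criterion. Both are $C^1$, and they and their derivatives are bounded in modulus by $(1+t)^{-\gamma}$.

The observations have the same law under $\rho_0$ and $\rho_1$, but
$$\sigma_0^2-\sigma_1^2=4\Big(\frac1{2\gamma-1}-\frac1{2\gamma}\Big)(1+T)^{1-2\gamma}.$$
Let $\tilde v$ be any estimator, randomized or not. By the triangle inequality, the Kolmogorov distance between $\sqrt T(\tilde v-1)/\sigma_i$ and $\mathcal N(0,1)$ is at least $c_\gamma T^{1-2\gamma}$ for one of $i=0,1$. So the last term of (1.1) cannot be improved uniformly over this class within the formulation of [9].

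## 4. Applications to Gaussian Ornstein–Uhlenbeck processes

Let $G$ be a nonzero continuous centered Gaussian process with stationary increments, and let $\theta>0$. The solution of
$$dX_t=-\theta X_t\,dt+dG_t,\qquad X_0=0,$$
has the form $X_t=Z_t-e^{-\theta t}Z_0$, where $Z$ is the stationary solution; see [17]. Corollary 3.8 therefore gives confidence sets for the limiting variance of $X$ when both $\theta$ and the law of $G$ are unknown.

Below, $\Delta_n\to0$ and $T_n\to\infty$, and $R_n$ and $\mathcal C_n$ are those of Corollary 3.8 with $L_n=\exp\sqrt{\log T_n}$. The same statistic serves for both models.

### 4.1. The fractional process of the first kind

Let $G=\varsigma B^H$, where $B^H$ is a fractional Brownian motion. The parameters $\theta>0$, $\varsigma>0$ and $H\in(0,1)$ are all unknown. The limiting variance is $\rho(0)=\varsigma^2H\Gamma(2H)\theta^{-2H}$.

**Theorem 4.1.** *For every $k$ and $\theta_0>0$, the three distances between $R_n(\rho(0))$ and $\mathcal N(0,1)$ are $o(T_n^{-k})$, uniformly in $H\in(0,1)$, $\varsigma>0$ and $\theta\ge\theta_0$. For fixed parameters with $H<3/4$, the conclusions of Corollary 3.8(ii) hold. For fixed parameters with $H\ge3/4$, the set $\mathcal C_n$ lies within distance $T_n^{2H-2+o(1)}$ of $\rho(0)$ with probability tending to one.*

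*Proof.* The first claim is Corollary 3.8(i). The covariance is continuous and $O(t^{2H-2})$, by [4, Theorem 2.3] for $H\ne1/2$ and by exponential decay for $H=1/2$. So $(\mathcal A)$ holds when $H<3/4$. When $H\ge3/4$, the same decay gives $D^2=O(T_n^{4H-4}\log T_n)$, and Corollary 3.8(iii) applies. ∎

**Remark 4.2.** If $H$ and $\varsigma$ are known, then $R_n(\varsigma^2H\Gamma(2H)\theta^{-2H})$ is a pivot for the drift. For $H<3/4$, the delta method shows that it equals, up to sign and $o_P(1)$, the normalized drift estimator of [9]. The bound obtained there is of order $\Delta_n+T_n^{-1/2}+T_n^{4H-3}$. In such a one-parameter model, exact pivots can also be obtained by simulation. The content of Theorem 4.1 is that the pivot for $\rho(0)$ uses no knowledge of the model.

### 4.2. The fractional process of the second kind

Let $G_t=\int_0^te^{-s}\,dB^H_{He^{s/H}}$, where $H\in(\frac12,1)$ and the drift $\theta>0$ are unknown.

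**Theorem 4.3.** *For every $k$ and $\theta_0>0$, the three distances between $R_n(\rho(0))$ and $\mathcal N(0,1)$ are $o(T_n^{-k})$, uniformly in $H\in(\frac12,1)$ and $\theta\ge\theta_0$. For fixed parameters, the conclusions of Corollary 3.8(ii) hold.*

*Proof.* The stationary solution has a continuous, exponentially decaying covariance [12]. So $(\mathcal A)$ holds, and Corollary 3.8 applies. ∎
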